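# Planar Pose Graph Optimization on a Single Loop: NP-Hardness, Two Zero Eigenvalues, and the Critical Noise Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Planar *pose graph optimization* (PGO) fits positions and headings to noisy relative measurements. Calafiore, Carlone and Dellaert showed that Lagrangian duality solves it when the *penalized pose graph matrix* has a single zero eigenvalue. They also found that this property can fail on a graph consisting of one loop. We study how much any method can achieve on such graphs, using their cost function.

Our first contribution is a lower bound: PGO is NP-hard on a single loop. For every fixed $\delta>0$, this holds on loops of $n$ poses with steps of length at most one, adversarial noise at most $n^{-2+\delta}$ per measurement, and exactly *two* zero eigenvalues. The reduction uses high-precision data, but it is hard even to locate the optimal positions to within distance one.

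The second contribution shows that the exponent $2$ is sharp: with steps of length at most one, noise at most $2/n^2$ forces a single zero eigenvalue.

The third contribution locates the onset of hardness in terms of the *load* $K$, roughly the loop error times the loop length. The single zero eigenvalue property can fail at constant load. A shooting algorithm finds an $\varepsilon$-optimal solution in time polynomial in the input size and $\log(1/\varepsilon)$ when $K=O(\log^2 n)$. Under the Exponential Time Hypothesis, no algorithm does so for all loops up to a load of $\omega(\log^4 n)$.

## 1 Introduction

A robot that returns to its starting point usually finds that its odometry does not close up. Pose graph optimization distributes the discrepancy over the trajectory by minimizing a nonconvex least-squares cost. Without loop closures the graph is a tree, and composing the measurements gives the optimum. The first nontrivial case is a single loop, which we call a *chain graph* as in [1].

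A chain graph behaves like an elastic rod. The rotation residuals act as torsional springs, and the failure of the loop to close applies a force. A compressed part of the rod may buckle to the left or to the right. We construct loops in which many parts buckle almost independently, and in which choosing the best directions amounts to solving Partition.

**Related work in robotics.** Calafiore, Carlone and Dellaert [1] (see also [2]) introduced the *single zero eigenvalue property* (SZEP). It implies zero duality gap and a unique solution, which can be read from an eigenvector. They give a five-node chain graph without the SZEP, and observe that shrinking its translations restores the property. They leave open how to obtain optimal solutions with several zero eigenvalues, and how much noise can provably be tolerated.

Rosen et al. [3] and Fan et al. [4] prove that the relaxation is exact below an instance-dependent noise level. Ding et al. [5] give explicit a-priori conditions for global optimality in terms of a spectral gap. These are sufficient conditions, and they do not limit other algorithms.

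Known results for one loop are favorable. Wang et al. [6] reduce the three-pose problem to a search in one variable. For rotations alone, Eriksson et al. [7] study strong duality on cycles, and Moreira et al. [8] give closed-form solutions. We know of no earlier hardness result for PGO with a bounded number of loops.

**Related work in other fields.** Quadratic optimization over unit complex numbers is NP-hard for general matrices [9]. The matrix of a chain graph is very special: it is a cycle Laplacian plus a rank-one term.

Encoding Partition by the folds of a chain goes back to ruler folding [10]. There the binary choices are imposed by confining the ruler to a line. Here all joints move continuously, and the choices must arise from the cost.

We use the classical ground state representation of a Jacobi matrix (see, e.g., [11]). Our algorithm builds on the fact that the equilibria of a planar elastic chain are described by three parameters, as in McCarthy and Bretl [12].

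**Contribution.** We show that, unless P = NP, efficient global optimization extends neither from trees to one loop nor from one zero eigenvalue to two.

Section 2 defines the problem and the load $K$. Section 3 gives three elementary facts about duality in chain graphs. Section 4 proves the main result, Theorem 1. Section 5 gives an algorithm that works beyond the range in which the SZEP is guaranteed. Section 6 discusses the limits of the results, which are summarized below.

| Load of the chain graph | Result | Reference |
|---|---|---|
| $K<4$ | The SZEP holds | Proposition 1 |
| $K\le160$ | The SZEP can fail | Proposition 2 |
| $K=O(\log^2n)$ | $\varepsilon$-optimal solutions in polynomial time | Theorem 2 |
| $K\le g(n)\log^4n$, with $g(n)\to\infty$ | No polynomial-time algorithm, under the Exponential Time Hypothesis | Theorem 1(b) |
| $K\le n^\delta$ | NP-hard | Theorem 1(a) |

## 2 Notation and preliminary concepts

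We write $\jmath$ for the imaginary unit, $v^*$ for the conjugate transpose, and $\mathbf 1$ for the vector of ones. Scalar functions of vectors, and products such as $re^{\jmath u}$, act entrywise.

### 2.1 Chain graphs in the complex domain

A chain graph has $n\ge3$ nodes, indexed modulo $n$, and edges $(i,i+1)$. Edge $(i,i+1)$ carries a translation measurement, or *step*, $a_i\in\mathbb C$, and a rotation measurement $\omega_i$ with $|\omega_i|=1$. The problem of [1] is to minimize

$$\sum_i |p_{i+1}-p_i-a_ir_i|^2+|r_{i+1}-\omega_ir_i|^2 \tag{1}$$

over positions $p_i\in\mathbb C$ and rotations $r_i\in\mathbb C$ with $|r_i|=1$. Unless stated otherwise, we fix the frame by $p_0=0$ and $r_0=1$, and call such an $r$ *feasible*.

Define

$$E(r)=\sum_i|r_{i+1}-\omega_ir_i|^2,\qquad z(r)=\sum_i a_ir_i .$$

The translation residuals sum to $-z(r)$, so the best positions make them all equal:

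$$p_{i+1}=\sum_{l=0}^{i}\big(a_lr_l-z(r)/n\big). \tag{2}$$

The remaining cost is the Hermitian form

$$f(r)=E(r)+|z(r)|^2/n=r^*Qr,$$

whose minimum over feasible $r$ we denote by $f^\star$.

### 2.2 The dual problem

For $\lambda\in\mathbb R^n$ let $Q(\lambda)=Q-\operatorname{diag}(\lambda)$. The dual problem is

$$d^\star=\max\Big\{\sum_i\lambda_i:\ Q(\lambda)\succeq0\Big\}.$$

At a dual optimum $\lambda^\star$, the matrix $Q(\lambda^\star)$ is the Schur complement of the positive definite position block in the penalized pose graph matrix of [1]. The two matrices therefore have the same number of zero eigenvalues. The SZEP says that this number is one.

We use the following facts [1, Propositions 9 and 10, Corollary 1]. The dual optimum is attained, and $Q(\lambda^\star)$ is singular. If the SZEP holds, then $d^\star=f^\star$ and the feasible minimizer is unique.

### 2.3 Noise and load

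An instance has *noise at most $\nu$* if some poses make every residual in (1) at most $\nu$ in modulus.

**Definition 1 (Load).** The *length*, *loop error* and *load* of a chain graph are

$$\ell=\sum_i|a_i|,\qquad \gamma=\sqrt{nf^\star},\qquad K=\gamma(\gamma+\ell).$$

Any estimate gives an upper bound on $\gamma$. For example, if all $\omega_i=1$, then $\gamma$ is at most the closure error $|\sum_i a_i|$. At a minimizer $r$ we have $nE(r)\le\gamma^2$ and $|z(r)|\le\gamma$.

## 3 Lagrangian duality in chain graphs

The first result combines the standard dual certificate with a discrete Lyapunov inequality.

**Proposition 1 (SZEP under small load).** *A chain graph with $K<4$ satisfies the SZEP. In particular, this holds if all $|a_i|\le1$ and the noise is at most $2/n^2$.*

**Proof.** Let $r$ be a minimizer and $z=z(r)$. Stationarity gives $Q(\lambda)r=0$, where

$$\lambda_i=\tfrac12|r_i-\omega_{i-1}r_{i-1}|^2+\tfrac12|r_{i+1}-\omega_ir_i|^2+\tfrac1n\operatorname{Re}(\bar z a_ir_i).$$

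Thus $\sum_i\lambda_i=f^\star$ and $n\sum_i|\lambda_i|\le K$.

Let $v\ne0$ have $v_0=0$. Summing the edge residuals along the two arcs from $0$ to $i$ gives $2|v_i|\le\sqrt{nE(v)}$. Hence

$$v^*Q(\lambda)v\ge(1-K/4)E(v)>0 .$$

Every vector is a multiple of $r$ plus a vector vanishing at node $0$. So $Q(\lambda)\succeq0$, its kernel is spanned by $r$, and $\lambda$ is dual optimal. Any dual optimum $\lambda'$ satisfies $r^*Q(\lambda')r=0$, hence $Q(\lambda')r=0$ and $\lambda'=\lambda$.

For the last claim, $\gamma\le2\sqrt2/n$ and $\ell\le n$ give $K\le2\sqrt2+8/n^2<4$. $\square$

The constant $4$ cannot be replaced by a growing function of $n$. The proof is in Appendix 8.1.

**Proposition 2 (Buckling at constant load).** *For every even $n\ge20$ there is a chain graph with $|a_i|\le1$ and $K\le160$ that does not satisfy the SZEP.*

A standard transfer matrix argument limits the number of zero eigenvalues.

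**Proposition 3 (At most two zero eigenvalues).** *If $\Omega=\prod_i\omega_i\ne\pm1$, then $\dim\ker Q(\lambda)\le2$ for every $\lambda\in\mathbb R^n$.*

**Proof.** Otherwise two independent kernel vectors satisfy $z(v)=0$. Each of them solves

$$(2-\lambda_i)v_i=\omega_{i-1}v_{i-1}+\bar\omega_iv_{i+1}.$$

Extend $v$ periodically and substitute $v_i=\omega_0\cdots\omega_{i-1}v_i'$. Then $v'_{i+1}=(2-\lambda_i)v'_i-v'_{i-1}$ and $v'_{i+n}=\bar\Omega v'_i$.

With two independent solutions of this kind, the transfer matrix over one period equals $\bar\Omega I_2$. It has determinant one, so $\Omega^2=1$. $\square$

## 4 Hard chain graphs

### 4.1 The lower bound

Measurements have rational real and imaginary parts, written in binary. We consider three tasks.

- **Value.** Given a rational threshold, decide whether $f^\star$ is at most that threshold.
- **Solution.** Given a rational $\varepsilon>0$ in binary, find a feasible $r$ with $f(r)\le f^\star+\varepsilon$.
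- **Map.** Find points $\hat p_i$ such that some optimal solution satisfies $|\hat p_i-p_i|\le1$ for all $i$.

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

**Theorem 1 (Hardness of one loop).** *Consider chain graphs with all $|a_i|\le1$, with $d^\star<f^\star$, and with exactly two zero eigenvalues in the penalized pose graph matrix at every dual optimum.*

*(a) For every fixed $\delta>0$, each of the three tasks is NP-hard on such graphs with noise at most $n^{-2+\delta}$ and load $K\le n^\delta$.*

*(b) Let $g(n)\to\infty$. Under ETH, none of the three tasks has a polynomial-time algorithm on such graphs with $K\le g(n)\log^4n$.*

We reduce from Partition: given positive integers $w_1,\dots,w_k$, decide whether $\sigma^\top w=0$ for some $\sigma\in\{\pm1\}^k$.

The plan is to choose a buckled shape first and then derive measurements for which it is an equilibrium. The shape has $k$ bumps, and each bump can be reflected at negligible cost. A small perturbation then makes the sign $\sigma_b$ of bump $b$ change the closure error in proportion to $\sigma_bw_b$.

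### 4.2 The buckled profile

Let $C_0$ be a large even absolute constant, fixed at the end of the argument. For an even integer $m$, put

$$n=km,\qquad N=n\sum_bw_b,\qquad \tau=N^{-C_0},\qquad B=\lceil3\ln(1/\tau)\rceil .$$

We require

$$m\ge2\cdot10^5\,k^2B^4 . \tag{3}$$

We write $U\lesssim V$, or $U=O^*(V)$, if $|U|\le N^CV$ for an absolute constant $C$ *independent of $C_0$*. For vectors and matrices this refers to the norm. By taking $C_0$ large, each term $O^*(\tau^a)$ below can be made smaller than $\tau^{a-1/2}$.

Define

$$\kappa=\frac{\pi B}{m},\qquad F=200\,n^2\kappa^4,\qquad \eta=\frac{15F\sqrt B}{\kappa},\qquad R=\Big\lceil\frac{8n\kappa^2}{F}\Big\rceil .$$

Here $F$ is the force on the rod and $\eta$ is the amplitude of a bump. We have $B\ge2$ and $n\kappa=\pi kB$. By (3),

$$\eta=\frac{3000\pi^3k^2B^{7/2}}{m}\le\frac12,\qquad \frac{n\kappa^2}{F}=\frac{m}{200\pi^2kB^2}\ge1 .$$

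Hence $R\le9n\kappa^2/F$, and

$$F\le\kappa,\qquad n\kappa^2R\le\frac9{200},\qquad \kappa R\le\frac1{100},\qquad \frac1\kappa,\ \frac1F,\ \frac1\eta\lesssim1 . \tag{4}$$

The profile of headings is

$$\theta_i=\eta\exp\big(-B\cos^2(\pi i/m)\big),\qquad x_i=\cos\theta_i,\qquad y_i=\sin\theta_i .$$

The multiples of $m$ are called *necks*. For $b=1,\dots,k$, *block* $b$ consists of the nodes $(b-1)m<i<bm$, and its *center* is $(b-\frac12)m$. In each block the profile is symmetric about the center and decreases toward the necks.

The set $\mathcal S=\{0,\dots,R-1\}$ is the *strut*. Its steps will bring the loop almost to closure. By (4), $R<m/4$.

Let $T$ be the real symmetric matrix whose nonzero entries are

$$T_{ii}=\frac{y_{i-1}+y_{i+1}}{y_i},\qquad T_{i,i+1}=T_{i+1,i}=-1 .$$

Then $Ty=0$. Expanding the squares verifies the ground state representation

$$v^*Tv=\sum_iy_iy_{i+1}\Big|\frac{v_{i+1}}{y_{i+1}}-\frac{v_i}{y_i}\Big|^2 . \tag{5}$$

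In particular, $T\succeq0$. With $X=\operatorname{diag}(x)$ and $Y=\operatorname{diag}(y)$, define

$$h=-Tx,\qquad A=XTX+YTY,\qquad q(v)=(v-x)^*T(v-x).$$

Writing $J_i=\sin(\theta_{i+1}-\theta_i)$, the subtraction formula for the sine gives

$$h_iy_i=J_{i-1}-J_i . \tag{6}$$

**Lemma 1 (Profile estimates).** *Let $\mu=\max_i|\theta_{i+1}-\theta_i|$.*

1. *$T_{ii}\le3$, $|h_i|\le3\kappa^2$, and $3F\le\mu\le15F$.*
2. *$\theta_i\le\tau^3$ at the necks, at their neighbors, and on $\mathcal S$.*
3. *At a center $c$, the numbers $\theta_{c+2}$, $\theta_c-\theta_{c+1}$ and $\theta_{c+1}-\theta_{c+2}$ are $\gtrsim1$.*

The proof is in Appendix 8.2. Next, put

$$\alpha=\frac{nF-h^\top x/F}{R},\qquad G=F\alpha\operatorname{diag}(\mathbf 1_{\mathcal S}).$$

Since $0\le x^\top Tx=-h^\top x\le3n\kappa^2$ and $F\le\kappa$, we have

$$0<\alpha R\le4n\kappa^2/F,\qquad \alpha\le1/2 . \tag{7}$$

For $\sigma\in\{\pm1\}^k$, let $r^\sigma_i=e^{\jmath\sigma_b\theta_i}$ on block $b$ and $r_i^\sigma=1$ at the necks. Let $y^\sigma=\operatorname{Im}r^\sigma$. By Lemma 1, $Ty=0$ and (6),

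$$r^\sigma=x+\jmath y^\sigma+O^*(\tau^3),\qquad Ty^\sigma=O^*(\tau^3),\qquad h^\top y^\sigma=O^*(\tau^3). \tag{8}$$

The next lemma shows that the strut is too short to buckle, and that $q$ is small only near the $2^k$ shapes $r^\sigma$. Its proof is in Appendix 8.3.

**Lemma 2 (Stability).**

1. *For $v\in\mathbb C^n$, $\ v^*Gv\le\frac12(v^*Tv+|v_0|^2)$.*
2. *For $u\in\mathbb R^n$ with $u_0=0$, $\ \|u\|^2\lesssim u^\top(A-G)u$.*
3. *Every feasible $r$ can be written as $r^\sigma e^{\jmath u}$ with $u\in\mathbb R^n$, $u_0=0$ and $\|u\|^2\lesssim q(r)+\tau^3$.*

### 4.3 Encoding the weights

Let $t_i=\tan\theta_i$.

**Lemma 3 (Local perturbation).** *Let $c$ be the center of block $b$. There is a real vector $\xi^b$, supported on $\{c-1,c,c+1\}$, such that*

$$h^\top Y\xi^b=1,\qquad t^\top A\xi^b=0,\qquad \|\xi^b\|\lesssim1,\qquad |\xi^b_{c+1}|\ge\tfrac12 .$$

**Proof.** For a real vector $u$, put $g_i=J_i(u_{i+1}-u_i)$. Summation by parts in (6) gives $h^\top Yu=\sum_ig_i$.

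Since $Xt=y$, we have $At=YTYt$. The bilinear form of (5), together with $t_{i+1}-t_i=J_i/(x_ix_{i+1})$, gives

$$t^\top Au=\sum_it_it_{i+1}g_i .$$

Let $\xi^b$ be the vector with the stated support that is symmetric about $c$ and has

$$g_c=-\frac{t_{c+2}}{2(t_c-t_{c+2})},\qquad g_{c+1}=\frac{t_c}{2(t_c-t_{c+2})}.$$

By symmetry, $g_{c-1}=g_c$ and $g_{c-2}=g_{c+1}$. Both identities follow by substitution. The norm bound follows from Lemma 1(3), and $|\xi^b_{c+1}|\ge g_{c+1}\ge\frac12$. $\square$

Set

$$\xi=\tau\sum_bw_b\xi^b,\qquad \beta=-X^{-1}A\xi .$$

Both vectors are $O^*(\tau)$. They are supported within distance two of the centers, so they vanish at the necks and on the strut.

By Lemma 3, the sum of $\beta_iy_i$ over each block is zero. Hence, for every $\sigma$,

$$\beta^\top y=\beta^\top y^\sigma=0,\qquad \sum_ih_iy_i^\sigma\xi_i=\tau\,\sigma^\top w . \tag{9}$$

### 4.4 The measurements

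We first define an *ideal* instance, whose data need not be rational. Let all $\omega_i=1$, and let

$$a_i=\frac{h_i-\jmath\beta_i}{F}+\alpha\,[i\in\mathcal S]+\jmath\alpha'\,[i=0],\qquad \alpha'=\frac{\beta^\top x-h^\top X\xi}{F},$$

where brackets denote indicators. Note that $\operatorname{Im}a_i=O^*(\tau)$, so the measured motion is almost collinear.

Define the affine function

$$\zeta(v)=(h-\jmath\beta)^\top(v-x)-\jmath h^\top X\xi+F\alpha\sum_{i\in\mathcal S}(v_i-1).$$

The choices of $\alpha$ and $\alpha'$ give, for all $v\in\mathbb C^n$,

$$z(v)=nF+\zeta(v)/F+\jmath\alpha'(v_0-1). \tag{10}$$

**Proposition 4 (Cost decomposition).** *Let $f_0=nF^2-h^\top x+\sum_i(2-T_{ii})$. For every feasible $r$,*

$$f(r)=f_0+q(r)-(r-\mathbf 1)^*G(r-\mathbf 1)+2\beta^\top\operatorname{Im}r+\frac{|\zeta(r)|^2}{nF^2}. \tag{11}$$

**Proof.** For all $v\in\mathbb C^n$, the definitions of $T$ and $h$ give

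$$\begin{aligned}E(v)&=v^*Tv+\sum_i(2-T_{ii})|v_i|^2,\\ v^*Tv+2\operatorname{Re}\big[(h-\jmath\beta)^\top(v-x)\big]&=q(v)+2\beta^\top\operatorname{Im}v-h^\top x .\end{aligned} \tag{12}$$

By (10), $|z(r)|^2/n=nF^2+2\operatorname{Re}\zeta(r)+|\zeta(r)|^2/(nF^2)$. Add $E(r)$, and use (12) and $2\operatorname{Re}(r_i-1)=-|r_i-1|^2$. $\square$

### 4.5 Analysis of the primal and dual problems

Put

$$f_1=f_0-\xi^\top A\xi\le f_0,\qquad \varepsilon=\tau^{5/2}.$$

**Proposition 5 (Low cost encodes a partition).** *For large enough $C_0$, the ideal instance has the following properties.*

1. *$f^\star\ge f_1-\varepsilon$.*
2. *If $\sigma^\top w=0$ for some $\sigma$, then $f^\star\le f_1+\varepsilon$.*
3. *If $r$ is feasible and $f(r)\le f_1+10\varepsilon$, then $r=r^\sigma+O^*(\tau)$ for some $\sigma$ with $\sigma^\top w=0$.*

**Proof.** *Localization.* Suppose that $r$ is feasible and $f(r)\le f_0+\tau^2$. On $\mathcal S$ we have $x_i=1+O(\tau^3)$. Lemma 2(1), applied to $r-x$, therefore gives

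$$(r-\mathbf 1)^*G(r-\mathbf 1)\le q(r)/2+O^*(\tau^3).$$

Write $r=r^\sigma e^{\jmath u}$ as in Lemma 2(3). By (9),

$$|\beta^\top\operatorname{Im}r|=|\beta^\top\operatorname{Im}(r-r^\sigma)|\lesssim\tau\|u\| .$$

Now (11) gives $q(r)\lesssim\tau^2+\tau\|u\|$. Thus $\|u\|^2\lesssim\tau^2+\tau\|u\|$, and so $\|u\|\lesssim\tau$.

*Expansion.* Take any $\sigma$, and any real $u=O^*(\tau)$ with $u_0=0$. For $r=r^\sigma e^{\jmath u}$ we have $r-r^\sigma=\jmath r^\sigma u+O^*(\tau^2)$. By (8), $T(r^\sigma-x)=O^*(\tau^3)$. Hence

$$q(r)=(r^\sigma u)^*T(r^\sigma u)+O^*(\tau^3)=u^\top Au+O^*(\tau^3).$$

For the second equality, note that $A_{ii}=T_{ii}$ and $A_{i,i+1}=-\cos(\theta_{i+1}-\theta_i)$. This cosine equals $\operatorname{Re}(\bar r_i^\sigma r_{i+1}^\sigma)$ inside a block, and differs from it by $O(\tau^3)$ at a neck.

Similarly, (9) and Lemma 1(2) give

$$\beta^\top\operatorname{Im}r=-\xi^\top Au+O^*(\tau^3),\qquad (r-\mathbf 1)^*G(r-\mathbf 1)=u^\top Gu+O^*(\tau^3).$$

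Since $G\xi=0$, completing the square in (11) yields

$$f(r)=f_1+(u-\xi)^\top(A-G)(u-\xi)+\frac{|\zeta(r)|^2}{nF^2}+O^*(\tau^3). \tag{13}$$

To evaluate $\zeta(r)$, first take $u=\xi$. The strut term is then $O^*(\tau^3)$, and (8) and (9) give

$$\zeta(r)=\jmath\sum_ih_i(x_i+\jmath y_i^\sigma)\xi_i-\jmath h^\top X\xi+O^*(\tau^2)=-\tau\,\sigma^\top w+O^*(\tau^2).$$

The Lipschitz constant of $\zeta$ is $O^*(1)$. So for general $u$,

$$\zeta(r)=-\tau\,\sigma^\top w+O^*\big(\|u-\xi\|+\tau^2\big). \tag{14}$$

*Conclusion.* If $\sigma^\top w=0$, then $u=\xi$ gives $f(r)=f_1+O^*(\tau^3)$. This proves claim 2.

In general, (14) gives

$$\tau^2(\sigma^\top w)^2\lesssim|\zeta(r)|^2+\|u-\xi\|^2+\tau^4 .$$

Combine this with (13), Lemma 2(2) and the localization step. For an absolute constant $C_1$, every feasible $r$ with $f(r)\le f_0+\tau^2$ satisfies

$$f(r)\ge f_1+N^{-C_1}\tau^2(\sigma^\top w)^2-N^{C_1}\tau^3 ,$$

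where $r=r^\sigma+O^*(\tau)$. Choose $C_0$ so that $N^{C_1}\tau^3\le\varepsilon$ and $N^{-C_1}\tau^2\ge20\varepsilon$. All other feasible $r$ have $f(r)>f_1+\tau^2\ge f_1+20\varepsilon$. Since $\sigma^\top w$ is an integer, claims 1 and 3 follow. $\square$

The relaxation can buckle into an extra dimension, and this lowers the cost.

**Proposition 6 (Nonzero duality gap).** *For large enough $C_0$, there is a matrix $Z\succeq0$ with unit diagonal such that the ideal instance has $\operatorname{Tr}(QZ)\le f_1-10\varepsilon$.*

**Proof.** Let $v=xe^{\jmath\xi}$ and $Z=vv^*+yy^\top$. Then $Z_{ii}=x_i^2+y_i^2=1$.

Since $v-x=\jmath X\xi+O^*(\tau^2)$, we have $\zeta(v)=O^*(\tau^2)$. The strut term in $\zeta(v)$ and the difference $v_0-1$ are both $O^*(\tau^3)$. Also $z(y)=O^*(\tau^3)$, because $h^\top y=\beta^\top y=0$ and $y_i\le\tau^3$ on $\mathcal S$.

Using (10), (12) and $Ty=0$, we obtain

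$$\begin{aligned}\operatorname{Tr}(QZ)&=E(v)+E(y)+\big(|z(v)|^2+|z(y)|^2\big)/n\\&=f_0+q(v)+2\beta^\top\operatorname{Im}v+O^*(\tau^3)\\&=f_0+\xi^\top XTX\xi-2\xi^\top A\xi+O^*(\tau^3)\\&=f_1-\xi^\top YTY\xi+O^*(\tau^3).\end{aligned}$$

For any center $c$, formula (5) and Lemmas 1 and 3 give

$$\xi^\top YTY\xi\ge y_{c+1}y_{c+2}\,\xi_{c+1}^2\gtrsim\tau^2 .$$

The claim follows for large $C_0$. $\square$

### 4.6 Proof of Theorem 1

*Rational data.* Replace each $a_i$ by a Gaussian rational within distance $\tau^4$, and replace $\omega_0$ by $(1+\jmath\tau^4)/(1-\jmath\tau^4)$. Every quantity above is given by an explicit elementary formula whose denominators are at least $\tau^{O(1)}$ in modulus. The instance can therefore be computed in time polynomial in $n$ and $\log N$.

The matrix $Q$ changes by $O^*(\tau^4)$. For large $C_0$, the number $\operatorname{Tr}(QZ)$ and all feasible values $f(r)$ change by at most $\varepsilon$. From now on, $f$, $Q$ and $d^\star$ refer to the rational instance.

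*Two zero eigenvalues.* Every dual feasible $\lambda$ satisfies $\sum_i\lambda_i\le\operatorname{Tr}(QZ)$. Propositions 5 and 6 give

$$d^\star\le f_1-9\varepsilon<f_1-2\varepsilon\le f^\star .$$

By Section 2.2, $Q(\lambda^\star)$ has at least two zero eigenvalues at every dual optimum. Since $\omega_0\ne\pm1$, Proposition 3 shows that it has exactly two.

*Steps, noise and load.* Lemma 1 and (7) give

$$|a_i|\le3\kappa^2/F+\tfrac12+O^*(\tau)\le1,\qquad \ell\le8n\kappa^2/F .$$

Use $1-x_i=y_i\tan(\theta_i/2)$ and sum by parts in (6). The total variation of the profile is at most $2k\eta$, so

$$\big|h^\top(\mathbf 1-x)\big|=\Big|\sum_iJ_i\Big(\tan\frac{\theta_{i+1}}2-\tan\frac{\theta_i}2\Big)\Big|\le2k\eta\mu\le30k\eta F .$$

Moreover, $30k\eta=450nF/(\pi\sqrt B)\le102\,nF$. Thus (10) gives $|z(\mathbf 1)|\le103\,nF+O^*(\tau)$.

Take $r=\mathbf 1$ with the positions (2). Every translation residual equals $-z(\mathbf 1)/n$, and the only nonzero rotation residual is at most $2\tau^4$. So the noise is at most $110F$, and $\gamma\le110\,nF$. Using $F\le\kappa$ and $n\kappa=\pi kB$, we conclude that

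$$\text{noise}=O\big((kB)^4/n^2\big),\qquad K=O\big((kB)^2\big). \tag{15}$$

*Value.* By Proposition 5, $f^\star\le f_1+2\varepsilon$ if a partition exists, and $f^\star>f_1+9\varepsilon$ otherwise. A rational threshold within $\varepsilon$ of $f_1+5\varepsilon$ separates the two cases.

*Solution.* Suppose that a partition exists. An $\varepsilon$-optimal $r$ has ideal cost at most $f_1+4\varepsilon$. Hence $r=r^\sigma+O^*(\tau)$ with $\sigma^\top w=0$, and the signs of $\operatorname{Im}r_i$ at the centers give $\sigma$. We can therefore decide Partition by reading these signs and checking whether they form a partition.

*Map.* Again suppose that a partition exists. Every optimal $r$ has the form just described, so

$$\operatorname{Im}(a_lr_l)=h_ly_l^\sigma/F+O^*(\tau).$$

By (6) these terms telescope, and each complete block contributes $O^*(\tau)$. Thus $\operatorname{Im}z(r)=O^*(\tau)$. For $i$ in block $b$, formula (2) gives

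$$\operatorname{Im}p_{i+1}=-\sigma_bJ_i/F+O^*(\tau).$$

By Lemma 1 and symmetry, each block contains an index with $J_i=\sin\mu\ge2.9F$. We can therefore find numerically an index with $J_i\ge2F$. At this index, any point within distance one of $p_{i+1}$ has imaginary part of sign $-\sigma_b$. We read the signs and check them as before.

This completes the list of requirements on $C_0$, which we now fix.

*Part (a).* We have $B=O(\log m+\log\sum_bw_b)$. Take for $m$ an even integer given by a sufficiently large polynomial, depending on $\delta$, in the size of the Partition instance. Then (3) holds, and (15) gives noise at most $n^{-2+\delta}$ and $K\le n^\delta$. The reduction takes polynomial time.

*Part (b).* Under ETH there is a $c>0$ such that Partition with $k$ integers of $O(k)$ bits cannot be solved in time $O(2^{ck})$. This follows from the sparsification lemma [13] and the standard reductions from 3-SAT through Subset Sum [14]. In those reductions, both the number of integers and their bit length are linear in the number of variables plus clauses.

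Fix an integer $j\ge1$ and take $m=2\lceil2^{k/j}\rceil$. Then $B=O(k)$, and (3) holds for large $k$. By (15), for large $k$,

$$K=O(k^4)=O(j^4\log^4n)\le g(n)\log^4n .$$

A polynomial-time algorithm would thus solve Partition in time $2^{O(k/j)}\operatorname{poly}(k)$, with the constant in the exponent independent of $j$. For large $j$ this contradicts ETH. $\square$

**Remark 1 (Exact rotations).** The change in $\omega_0$ was used only to apply Proposition 3. If all rotation measurements remain the identity, every conclusion holds except the upper bound of two on the number of zero eigenvalues.

## 5 An algorithm for moderate load

The SZEP can fail at constant load, but the problem remains tractable for larger loads.

**Theorem 2 (Global optimization by shooting).** *Given a chain graph and an integer $\bar K\ge\max(1,K)$ with $n\ge8\bar K$, the Solution task can be solved in time $2^{O(\sqrt{\bar K})}$ times a polynomial in the input size, including the bit length of $\varepsilon$. In particular, for each fixed $C$, it can be solved in polynomial time on chain graphs with $K\le C\log^2n$.*

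**Proof.** *Three parameters.* Define $\bar\gamma\ge\gamma$ by $\bar\gamma(\bar\gamma+\ell)=\bar K$. Then $\bar\gamma\le\sqrt{\bar K}$ and $\bar\gamma\ell\le\bar K$.

For this proof, drop the condition $r_0=1$. Rotate a minimizer $r=e^{\jmath\varphi}$ so that $z(r)=t\bar\gamma$ with $t\in[0,1]$. Write $r_{i+1}=\omega_ir_ie^{\jmath u_i}$ with $u_i\in(-\pi,\pi]$, and put $s_i=n\sin u_i$.

Since $E(r)\le\bar K/n\le1/8$, all $|u_i|<\pi/2$. Stationarity in $\varphi_i$, and the definition of $u_i$, give

$$\begin{aligned}s_i&=s_{i-1}-t\bar\gamma\,(\operatorname{Re}a_i\sin\varphi_i+\operatorname{Im}a_i\cos\varphi_i),\\ \varphi_{i+1}&=\varphi_i+\arg\omega_i+\arcsin(s_i/n),\end{aligned} \tag{16}$$

with angles understood modulo $2\pi$. The bound $nE(r)\le\bar\gamma^2$ implies $|s_i|\le\bar\gamma$ for some $i$. Hence $|s_i|\le\bar\gamma+\bar\gamma\ell\le2\bar K$ for all $i$.

Conversely, take any point

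$$(\varphi_0,s_{-1},t)\in\mathcal B=[-4,4]\times[-2\bar K,2\bar K]\times[0,1]$$

and run (16) for $i=0,\dots,n-2$. Then $|s_i|\le3\bar K<n$, so the recursion is well defined. Let $\Phi(\varphi_0,s_{-1},t)=f(e^{\jmath\varphi})$. Every parameter gives an estimate, and one of them gives a minimizer. So $\min_{\mathcal B}\Phi=f^\star$.

*Analytic continuation.* Perturb a point of $\mathcal B$ into $\mathbb C^3$. Measure the current deviation from the real trajectory by

$$M=\max\big(|\Delta\varphi|,\ |\Delta s|/\sqrt{\bar K},\ |\Delta t|\big).$$

While $M\le1$, the parenthesis in the first line of (16) and its derivative are bounded by $2|a_i|$. Also $|s_i/n|\le1/2$, and $\arcsin$ is holomorphic and $2$-Lipschitz on that disc.

The two lines of (16) therefore multiply $M$ by at most $1+4\bar\gamma|a_i|/\sqrt{\bar K}$ and $1+2\sqrt{\bar K}/n$, respectively. The product of all these factors is at most $e^{6\sqrt{\bar K}}$.

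By induction, the trajectory is holomorphic, with $|\operatorname{Im}\varphi_i|\le1$, on the polydisc of radius $\varrho=e^{-6\sqrt{\bar K}}$ about each point of $\mathcal B$. The cost is a trigonometric polynomial in $\varphi$. So $\Phi$ extends holomorphically to this polydisc, with modulus $O(n+\ell^2)$.

*The algorithm.*

1. Divide $\mathcal B$ into $O(\bar K\varrho^{-3})$ rational boxes with sides at most $\varrho/2$.
2. On each box, compute a rational polynomial that approximates $\Phi$ to within $\varepsilon/8$.
3. Minimize each polynomial on its box to within $\varepsilon/8$, and keep the best point.
4. Run (16) at that point, with enough precision that the cost changes by at most $\varepsilon/8$. Output the angles $\varphi_i-\varphi_0$.

The output has cost at most $f^\star+\varepsilon$.

In step 2, Cauchy's estimates show that the Taylor polynomial of degree $O(\log(2+(n+\ell^2)/\varepsilon))$ suffices. Its coefficients can be computed from Cauchy's formula on circles of radius $\varrho/2$, where the trapezoidal rule converges geometrically. Evaluating $\Phi$ requires only polynomially many bits, since the recursion amplifies each rounding error by at most $e^{6\sqrt{\bar K}}$.

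In a fixed number of variables, systems of polynomial inequalities can be decided in time polynomial in their number, degree and bit length [15]. Bisection on the value and on the coordinates then implements step 3. This proves the time bound.

If $K\le C\log^2n$, we can take $\bar K=O(\log^2n)$. The bound is then polynomial, and $n\ge8\bar K$ holds except for boundedly many $n$. Those cases have boundedly many variables and are covered directly by [15]. $\square$

## 6 Discussion

**Loop error and scale.** The experiments in [1] show that the accumulated error alone does not determine the SZEP, and that the scale of the translations matters. The load combines these two quantities. With steps of length at most one, Proposition 1 and Theorem 1 identify $n^{-2}$ as the critical worst-case noise level, up to a factor $n^\delta$ for arbitrarily small $\delta$.

**Scope of the lower bound.** Partition is weakly NP-hard, and our instances store its integers in the low-order digits of the measurements. We do not claim hardness of approximating the cost to inverse-polynomial accuracy, or hardness under random noise. The Map task shows that the small cost differences nevertheless select trajectories that are more than a step apart.

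The eigenvalue count is exact, but we give no lower bound on the third eigenvalue. Theorem 1 therefore does not exclude algorithms that assume a quantitative spectral gap.

**An open problem.** We do not know the complexity for loads between $\log^2n$ and $\log^4n$. Our reduction needs $\sqrt K$ of order $k^2$, because it separates $k$ bumps to a precision of order $k$ bits each.

## 7 Conclusion

One loop closure makes planar PGO NP-hard, even with bounded steps, vanishing adversarial noise and exactly two zero eigenvalues. Unless P = NP, the hypothesis of a single zero eigenvalue in [1] cannot be weakened to any larger bound on their number while keeping polynomial-time solvability.

On chain graphs, the SZEP is guaranteed up to a constant load, and shooting finds $\varepsilon$-optimal solutions efficiently up to load $O(\log^2n)$. Under ETH, no polynomial-time algorithm extends the range guaranteed by duality by more than a polylogarithmic factor.

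## 8 Appendix

### 8.1 Proof of Proposition 2: Buckling at Constant Load

Let all $\omega_i=1$. Let $a_i=1$ for $1\le i\le n/2$, and $a_i=-1+320/n^2$ otherwise. Then $z(\mathbf 1)=160/n$ and $\ell=n-160/n$, so $K\le160$.

Put $v_i=\sin(4\pi i/n)$ for $0\le i\le n/2$, and $v_i=0$ elsewhere. Since $\sum_iv_i=0$, as $s\to0$ we have

$$f(e^{\jmath sv})-f(\mathbf 1)=s^2\|v\|^2\Big(4\sin^2\frac{2\pi}n-\frac{160}{n^2}\Big)+O(s^3).$$

The coefficient of $s^2$ is negative because $16\pi^2<160$. So $\mathbf 1$ is not optimal.

Every other real feasible vector has $E\ge8>f(\mathbf 1)$. A minimizer is therefore not real, and its complex conjugate is a second feasible minimizer. By Section 2.2, the SZEP fails. $\square$

### 8.2 Proof of Lemma 1: Profile Estimates

Let $\Theta(s)=\eta\exp(-B\cos^2(\pi s/m))$. Then $(\ln\Theta)'=\kappa\sin(2\pi s/m)$, and

$$|\Theta''|\le(1+2/B)\kappa^2\Theta\le2\kappa^2\Theta .$$

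Neighboring values $\theta_i$, and hence neighboring values $y_i$, differ by a factor of at most $e^\kappa$. This gives $T_{ii}\le3$. By (6), $\kappa\le1/100$ and $\theta_i\le1/2$,

$$|h_i|\le\frac{|\theta_{i+1}-2\theta_i+\theta_{i-1}|}{\sin\theta_i}\le2\kappa^2e^\kappa\frac{\theta_i}{\sin\theta_i}\le3\kappa^2 .$$

The inequality $2ue^{-u^2}\le1$ gives $|\Theta'|\le\kappa\eta/\sqrt B=15F$, so $\mu\le15F$.

For the lower bound on $\mu$, let $c$ be a center, so that $\theta_{c+s}=\eta\exp(-B\sin^2(\pi s/m))$. Take $s=\lceil m/(2\sqrt B)\rceil$, which is at most both $m/2$ and $m/\sqrt B$. Then $\sin(\pi s/m)\ge1/\sqrt B$, and so $\theta_{c+s}\le\eta/e$. Hence

$$\mu\ge\frac{(1-1/e)\,\eta\sqrt B}{m}=\frac{15(1-1/e)}{\pi}F\ge3F .$$

For claim 2, the profile at a neck equals $\eta e^{-B}\le\tau^3/2$. Within distance $R$ it changes by a factor of at most $e^{\kappa R}\le1.1$.

For claim 3, condition (3) gives $\theta_{c+2}\ge\eta/2$. For $s=0,1$,

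$$\theta_{c+s}-\theta_{c+s+1}\ge\frac\eta2\,B\sin\frac\pi m\,\sin\frac{(2s+1)\pi}m\ge\frac{2\eta B}{m^2}\gtrsim1 .\qquad\square$$

### 8.3 Proof of Lemma 2: Stability

*Claim 1.* On $\mathcal S$, the values $y_i$ lie between $y_0$ and $1.1\,y_0$. Telescoping $v_i/y_i$ and applying Cauchy–Schwarz with (5) gives

$$|v_i|\le1.1\big(|v_0|+\sqrt{R\,v^*Tv}\big)\qquad(i\in\mathcal S).$$

By (7) and (4),

$$v^*Gv\le4n\kappa^2\cdot2.42\,\big(|v_0|^2+R\,v^*Tv\big)\le\tfrac12\big(|v_0|^2+v^*Tv\big).$$

*An estimate on each block.* Let $c$ be a center and $|i-c|\le m/2$. On each edge $(l,l+1)$ between $c$ and $i$ we have $y_i\le\sqrt{y_ly_{l+1}}$. The same telescoping argument gives

$$\Big|v_i-\frac{v_c}{y_c}\,y_i\Big|\le\sqrt{n\,v^*Tv}. \tag{17}$$

This bound does not deteriorate as the necks become thin. By Lemma 1(3), we also have

$$y_c\ge y_{c+1}\gtrsim1,\qquad \cot\theta_c\lesssim1,\qquad \cot\theta_{c+1}-\cot\theta_c\gtrsim1 . \tag{18}$$

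*Claim 2.* Let $D=\sqrt{n\,u^\top Au}$. Applying (17) to $Yu$ and to $Xu$ gives

$$y_i|u_i-u_c|\le D,\qquad |x_iu_i-u_cy_i\cot\theta_c|\le D .$$

At $i=c+1$, the first inequality gives $u_{c+1}=u_c+O^*(D)$. The second then gives

$$|u_c|\,y_{c+1}(\cot\theta_{c+1}-\cot\theta_c)\lesssim D,$$

so $|u_c|\lesssim D$ by (18). Since $x_i\ge1/2$, the second inequality now gives $|u_i|\lesssim D$ for every $i$. Thus $\|u\|^2\lesssim u^\top Au$.

Finally, apply claim 1 to $v=Xu+\jmath Yu$. We have $|v_i|=|u_i|$, $v_0=0$ and $v^*Tv=u^\top Au$. Hence $u^\top Gu\le\frac12u^\top Au$, which proves the claim.

*Claim 3.* Let $D=\sqrt{n\,q(r)}$. We always choose $u\in(-\pi,\pi]^n$, so that $u_0=0$ and $|u_i|\le\frac\pi2|r_i-r_i^\sigma|$. If $D>1$, any $\sigma$ works. Assume $D\le1$.

Let $c$ be the center of block $b$, and put $\rho=(r_c-x_c)/y_c$. By (17),

$$|r_i-x_i-\rho y_i|\le D\qquad(|i-c|\le m/2). \tag{19}$$

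Since $|r_i|=1$, it follows that

$$y_i^2\,\big||\rho|^2-1+2\cot\theta_i\operatorname{Re}\rho\big|=\big||x_i+\rho y_i|^2-1\big|\le3D .$$

Compare the cases $i=c$ and $i=c+1$, using (18). This gives $\operatorname{Re}\rho=O^*(D)$, and then $|\rho|^2=1+O^*(D)$. So $\rho=\jmath\sigma_b+O^*(D)$ for some sign $\sigma_b$.

Choose these signs for all blocks. By (19) and Lemma 1(2), $\|r-r^\sigma\|\lesssim D+\tau^3$, which proves the claim. $\square$
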